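# On Stochastic Dominance Optimal Sets When the Choice Is Repeated

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

An investor holds one security at a time from a finite set and may switch without cost each month. Returns have known, finitely supported distributions and are independent over time. We ask which securities can be deleted from the choice set.

Consider the securities whose log certainty equivalents stay at least $\delta$ below the best for every power utility. They can all be deleted in exchange for one addition to initial log wealth, which does not depend on the horizon, the utility function, or the number of securities. All powers must be checked for the first-order utility class, but only powers below one for the second- and third-order classes. If log returns have a fixed range and each security's extreme returns have probability at least $p$, the addition is $O(\delta^{-1}\log(1/\delta p))$ as $\delta\to0$. Examples show that this bound is sharp up to logarithmic factors. For investors who cannot switch, we determine the limiting compensation per month. It can be positive for a security that the first rule deletes.

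---

A RULE FOR SCREENING SECURITIES should be judged by what investors lose through its deletions. The loss depends on

(i) the class of utility functions admitted, and

(ii) how often the choice is made.

Bawa, Bodurtha, Rao, and Suri [2] study an investor who picks exactly one security, once. Using Fishburn's [7] convex stochastic dominance, they reduce 896 monthly return distributions to first-, second-, and third-order optimal sets with 454, 25, and 13 members. We ask what becomes of such sets when the investor picks again every month and cares about wealth after $H$ months.

Repetition has two opposing effects. A future choice among indivisible securities can make a risk averter seek risk today, so a second-order dominated security may become valuable. On the other hand, switching may substitute for a security that is optimal in one month only as a compromise. We show that the second effect prevails. Apart from borderline cases, the securities that must be kept are those preferred by power utility investors. The cost of deleting the rest does not accumulate with the horizon.

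Levy and Paroush [12] observe that pairwise efficient sets shrink as independent returns are compounded. The closest precedent for our work is the theorem of Aubrun and Nechita [1]; see also Mu, Pomatto, Strack, and Tamuz [13] and Fritz [8]. In our terms, it says that if one bounded log return has a strictly higher certainty equivalent than another for every power, including the two infinite ones, then it eventually dominates under compounding. That theorem compares two fixed distributions. We compare all adaptive strategies on two choice sets, and the main case is the one in which their best certainty equivalents are equal for every relevant power.

Power utilities also appear in turnpike theorems (Huberman and Ross [11]; Guasoni, Kardaras, Robertson, and Xing [10]). These concern a fixed utility function with prescribed behavior at large wealth. They appear again in the control of large deviation probabilities (Pham [15]), which concerns exponential rates. Chen, Epstein, and Zhang [3] study repeated choice among indivisible lotteries under a central limit scaling, where only means and variances matter. To our knowledge, none of this work bounds the cost of deletion uniformly over horizons and utility functions.

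Section I proves such a bound. Section II shows that some compensation is needed even for dominated securities, and that the bound is nearly sharp. Section III treats the investor who must buy and hold. Section IV concludes.

## I. Identifying Optimal Sets under Repeated Choice

### A. Notation and Preliminaries

Security $i$ has monthly log return $X_i$, with distribution function $F_i$. Let $A$ and $B$ be finite nonempty sets of securities. We assume that each $X_i$ is finitely supported and gives probability at least $p$ to its lowest value and at least $p$ to its highest. All the supports lie in one interval of length $R>0$. Define

$$K_i(t)=\log Ee^{tX_i},\qquad \kappa_i(t)=K_i(t)/t,\qquad \kappa_A(t)=\max_{i\in A}\kappa_i(t),\tag{1}$$

with $\kappa_i(0)=EX_i$. Thus $\kappa_i(t)$ is the log certainty equivalent for the utility $w^t/t$. It is continuous and nondecreasing, with limits $\min X_i$ at $-\infty$ and $\max X_i$ at $+\infty$.

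Utility functions are defined on $(0,\infty)$. The class $U_1$ requires $u'>0$, the class $U_2$ adds $u''<0$, and $U_3$ adds $u'''>0$. The power $t$ belongs to $U_m$ when $t<\theta_m$, where

$$\theta_1=\infty,\qquad \theta_2=\theta_3=1.$$

Each month the investor observes the past and places all wealth in one member of $A$. Let $V_A^H(w)$ be the greatest expected utility of wealth after $H$ months, starting from $w$. Write

$$T_iv(y)=Ev(y+X_i),\qquad T_Av=\max_{i\in A}T_iv.$$

With $f(y)=u(we^y)$, backward induction gives $V_A^H(we^y)=T_A^Hf(y)$. For a given order $m$, the *compensation* for being confined to $A$ in place of $B$ is

$$s_H(A,B)=\inf\{s:\ V_A^H(e^sw)\ge V_B^H(w)\ \text{ for all } u\in U_m,\ w>0\}.\tag{2}$$

Only finitely many strategies and outcomes are involved, so such inequalities extend to pointwise limits of members of $U_m$.

The functions $T_A^hf$ are nondecreasing. Deleting a security that is first-order dominated by a mixture of the others therefore requires no compensation. These functions need not be concave when $u$ is, and Section II shows that the corresponding statement fails at orders two and three.

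### B. The Horizon-Free Bound

THEOREM 1 (Bounded Compensation). *Let $m\in\{1,2,3\}$ and $0<\delta\le R$. Suppose that*

$$\kappa_j(t)\le\kappa_A(t)-\delta\qquad\text{for all } j\in B\setminus A \text{ and all } t<\theta_m.\tag{3}$$

*Then, with an absolute constant $C$ and for every $H$,*

$$s_H(A,B)\le C\,\frac{R^2}{\delta}\left(R+\log\frac{2R}{\delta p}\right).\tag{4}$$

The proof occupies Sections I.C and I.D. We first draw two consequences.

COROLLARY 1 (Arbitrary Choice Sets). *Let $\Delta=\sup_{t<\theta_m}[\kappa_B(t)-\kappa_A(t)]$ and $\ell=R+\log(2H/p)$. With an absolute constant $C'$,*

$$H\Delta\le s_H(A,B)\le H\Delta+C'R\sqrt{H\ell}.\tag{5}$$

*Proof:* For power utility, $V_A^H(w)=u(we^{H\kappa_A(t)})$. This gives the lower bound. If $\ell>H$, the upper bound follows from $s_H\le HR$ and $|\Delta|\le R$.

Otherwise put $\delta=R\sqrt{\ell/H}$ and add $\Delta+\delta$ to every log return in $A$. This is equivalent to a compensation of $H(\Delta+\delta)$. Condition (3) now holds, with range $3R$, and Theorem 1 bounds the remaining compensation by a constant times $R^2\ell/\delta$. ∎

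COROLLARY 2 (Classification). *Let $B$ contain at least two securities, all with distinct distributions. Put*

$$d_j=\sup_{t<\theta_m}\,[\kappa_j(t)-\kappa_{B\setminus\{j\}}(t)].$$

(i) *Deleting any security with $d_j>0$ requires compensation of at least $Hd_j$.*

(ii) *All securities with $d_j<0$ can be deleted together for a compensation bounded in $H$.*

(iii) *All securities with $d_j\le0$ can be deleted together for a compensation $O(\sqrt{H\log H})$.*

*Proof:* Part (i) follows from (5). Any maximizer of $\kappa_i(t)$ at some $t<\theta_m$ has $d_i\ge0$. Hence $A=\{i:d_i\ge0\}$ satisfies (3) with $\delta=\min_{j\notin A}|d_j|$, which gives (ii). The $\kappa_i$ are distinct analytic functions, so the maximizer is unique except at isolated $t$. By continuity, $A=\{i:d_i>0\}$ has $\Delta=0$, and (iii) follows from (5). ∎

If no $d_j$ is zero, $\{j:d_j>0\}$ is therefore the smallest subset of $B$ with bounded compensation. It lies inside the one-month optimal set, and it is the same for orders two and three. To find it, one needs only the upper envelope of the curves $\kappa_j$.

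### C. A Calibration Lemma

Samuelson [18] and Rabin [17] showed that rejecting a gamble at many wealth levels is a strong restriction on preferences. The lemma below is a result of that type: a security lying below the envelope cannot be strictly preferred to all of $A$ throughout a long interval of log wealth. We allow a separate objective $v_j$ for each deleted security. This keeps the number of securities out of (4).

LEMMA. *Let $A$ and $J$ be finite nonempty families of random variables in $[0,\frac12]$, not necessarily discrete. Let $0<\delta\le\frac12$ and $0<p\le1$. Suppose that*

(a) *$\kappa_j(t)\le\kappa_A(t)-\delta$ for all $j\in J$ and all real $t$;*

(b) *there are $i_-,i_+\in A$ and numbers $\alpha,\beta$ such that, for all $j\in J$,*

$$X_{i_-}\ge\alpha,\quad P(X_j\le\alpha-\delta)\ge p,\qquad X_j\le\beta,\quad P(X_{i_+}\ge\beta+\delta)\ge p.$$

*Put $\varepsilon=10^{-7}$ and $L=640(\varepsilon\delta)^{-1}\log(2/\delta p)$. For any continuous nondecreasing functions $v_j$, there are a map $i:J\to A$ and a point $|z|\le L+2$ with*

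$$\sum_{j\in J}\,(T_jv_j-T_{i(j)}v_j)(z)\le0.\tag{6}$$

The plan is to smooth the marginal utilities and find a point near which they are, on average, almost exponential. Smoothing by slowly varying noise is used in [14, 16]. Locating a point by penalized maximization is a standard device for viscosity solutions [5].

*Proof:* Suppose the sum in (6) is positive for every map and every $|z|\le L+2$. Let $D_j$ be the atomless measure $dv_j$, and let $D=\sum_jD_j$. By integration by parts, the sum equals

$$a(z)=\sum_j\int(F_{i(j)}-F_j)(y-z)\,D_j(dy).\tag{7}$$

*Step 1: Growth of $D$.* Let $N(x)=D[x,x+1]$. Since $a(0)>0$, we may normalize so that $N(0)=1$. The constant maps $i_-$ and $i_+$ give

$$pD[z+\alpha-\delta,z+\alpha]\le D[z+\alpha,z+\tfrac12],\qquad pD[z+\beta,z+\beta+\delta]\le D[z,z+\beta].$$

For $|x|\le L+1$, the first inequality implies $N(x)\le(2/p)N(x+\delta)$, and the second implies $N(x+\delta)\le(2/p)N(x)$. Put $\Lambda=\delta^{-1}\log(2/p)>1$. Covering by the intervals $[k\delta,k\delta+1]$, we obtain

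$$D[-L,L+1]\le(2L/\delta+3)(2/p)^{L/\delta+1}\le e^{4\Lambda L}.\tag{8}$$

From now on, restrict each $D_j$ to $[-L,L+1]$. For every map, the function (7) is then positive on $[-L,L]$, zero outside $[-L-1,L+1]$, and at most $e^{4\Lambda L}$ in absolute value.

*Step 2: Smoothing.* Let $\omega(t)=\min\{1,\delta(1+|t|)\}$, and note that $\omega(t')\le(1+|t'-t|)\omega(t)$. Define an even convex function $\varphi$ by

$$\varphi''=\varepsilon\,\omega(\varphi'),\qquad\varphi(0)=\varphi'(0)=0.$$

Since $\varphi''\le\varepsilon$, Taylor's theorem gives

$$0\le\varphi(y+r)-\varphi(y)-r\varphi'(y)\le4\varepsilon\,\omega(\varphi'(y))\qquad(|r|\le2).\tag{9}$$

We have $1+\varphi'(y)=e^{\varepsilon\delta y}$ from $y=0$ up to $y=(\varepsilon\delta)^{-1}\log(1/\delta)\le L/4$, and $\varphi''=\varepsilon$ thereafter. Hence $\varphi(L/2)\ge\varepsilon L^2/32\ge20\Lambda L$.

Let $G_j(z)=\int e^{-\varphi(y-z)}D_j(dy)$ and $G=\sum_jG_j$. Choose $z_0$ to maximize $Ge^{-\varphi}$ on the real line, and set $t=\varphi'(z_0)$ and $\omega_0=\omega(t)$. Since $G(0)\ge e^{-1}$ and $G\le e^{4\Lambda L}$, we have $\varphi(z_0)\le4\Lambda L+1$ and

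$$G(z_0)\ge e^{-1},\qquad|z_0|<L/2,\qquad|t|\le L.\tag{10}$$

*Step 3: The smoothed marginals are nearly exponential.* Let the random pair $(\iota,Y)$ have law $e^{-\varphi(y-z_0)}D_j(dy)/G(z_0)$. Put $\pi_j=P(\iota=j)$. Indices with $\pi_j=0$ contribute nothing and may be ignored. Put $\tau=\varphi'(Y-z_0)$ and $\zeta=\tau-t$. By (9), for $|r|\le2$,

$$g_j(r):=\frac{G_j(z_0+r)}{G(z_0)}=\pi_je^{tr}\,E[e^{\zeta r-\rho_r}\mid\iota=j],\qquad0\le\rho_r\le4\varepsilon\omega(\tau).\tag{11}$$

The choice of $z_0$ and (9) give $Ee^{\pm2\zeta-\rho_{\pm2}}\le e^{4\varepsilon\omega_0}$.

Let $Q=\cosh2\zeta-1\ge2\zeta^2$. If $|\zeta|\le1$, then $\omega(\tau)\le2\omega_0$ and $1+Q\le4$. Otherwise $1+Q\le2Q$. In either case,

$$\omega(\tau)(1+Q)\le8\omega_0+2Q.\tag{12}$$

Averaging the bounds at $r=\pm2$ gives $E[(1+Q)(1-4\varepsilon\omega(\tau))]\le1+8\varepsilon\omega_0$. By (12), it follows that $EQ\le80\varepsilon\omega_0$.

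For $0\le r\le1$ we have $|e^{\zeta r}-1-\zeta r|\le Q$ and $e^{\zeta r}\le2(1+Q)$. Another use of (12) gives

$$|e^{\zeta r-\rho_r}-1-\zeta r|\le64\varepsilon\omega_0+2Q.$$

Let $\bar\zeta_j$ and $Q_j$ be the means of $\zeta$ and $Q$ given $\iota=j$. Put $\zeta_j=\bar\zeta_j$ if $|\bar\zeta_j|\le1$, and $\zeta_j=0$ otherwise. In both cases $|1+\bar\zeta_jr-e^{\zeta_jr}|\le\bar\zeta_j^2\le Q_j$. With $t_j=t+\zeta_j$ and $q_j=3(64\varepsilon\omega_0+3Q_j)$, we conclude that

$$|g_j(r)-\pi_je^{t_jr}|\le q_j\pi_je^{t_jr}\quad(0\le r\le1),\qquad\sum_j\pi_jq_j\le1000\,\varepsilon\omega_0.\tag{13}$$

*Step 4: Choice of the map.* Let $i(j)$ maximize $\kappa_i(t_j)$ over $A$. For any $x$,

$$\int_0^1(1-F_i)e^{xr}dr=\int_0^{\kappa_i(x)}e^{xr}dr,\qquad\int_0^1F_i\,e^{xr}dr=\int_{\kappa_i(x)}^1e^{xr}dr.$$

Define $\Psi(x)=\int_0^{\kappa_A(x)}e^{xr}dr$ if $t\ge0$, and $\Psi(x)=\int_{\kappa_A(x)}^1e^{xr}dr$ if $t<0$. Thus $\Psi$ is the maximum over $A$ of the first integral or the minimum of the second. Since $|t_j-t|\le1$, the ratio $\Psi(t_j)/\Psi(t)$ lies in $[\frac13,3]$. Since $\delta\le\kappa_A\le\frac12$, we also have $\Psi(t)\ge\delta e^{-|t|}$.

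With $\eta=\omega_0/30$, we claim that

$$\int_{\kappa_A(t_j)-\delta}^{\kappa_A(t_j)}e^{t_jr}dr\ge\eta\,\Psi(t_j).\tag{14}$$

If $|t_j|\le1$, the ratio of the integral to $\Psi(t_j)$ is at least $\delta/e^2\ge\omega(t_j)/15$. If $|t_j|>1$, then $t_j$ has the sign of $t$, and the ratio is at least $1-e^{-\delta|t_j|}\ge\omega(t_j)/4$. Since $\omega(t_j)\ge\omega_0/2$, the claim follows.

Now let $\Gamma_j=\int_0^1(F_j-F_{i(j)})g_j\,dr$, and apply (a), (13), and (14). If $t\ge0$, working with $1-F$ gives

$$\Gamma_j\ge\pi_j\Psi(t_j)[(1-q_j)-(1+q_j)(1-\eta)].$$

If $t<0$, working with $F$, and using $g_j\ge0$ when $q_j>1$, gives

$$\Gamma_j\ge\pi_j\Psi(t_j)[(1-q_j)(1+\eta)-(1+q_j)].$$

Both brackets are at least $\eta-3q_j$. Therefore

$$\sum_j\Gamma_j\ge\Psi(t)\Big(\frac\eta3-9000\,\varepsilon\omega_0\Big)\ge\frac{\Psi(t)\omega_0}{100}\ge\frac{\delta^2e^{-L}}{100}.$$

*Step 5: Contradiction.* For this map, Fubini's theorem and (10) give

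$$\int e^{-\varphi(z-z_0)}a(z)\,dz=-G(z_0)\sum_j\Gamma_j\le-\frac{\delta^2e^{-L-1}}{100}.$$

However, $a$ can be negative only on two unit intervals, both at distance at least $L/2$ from $z_0$. The integral is therefore at least $-2e^{4\Lambda L-\varphi(L/2)}\ge-2e^{-16\Lambda L}$. The two bounds are incompatible, because $\Lambda>1$ and $\Lambda L\ge100/\delta$. ∎

### D. Proof of Theorem 1

Adding a constant to all log returns only rescales terminal wealth, so assume that they lie in $[0,R]$. Fix $u$ and $w$, and write $V_h=T_A^hf$ and $J=B\setminus A$. Suppose that $s\ge0$ is inadequate, so that $T_B^Hf(0)>V_H(s)$. Then $J$ is nonempty.

Follow an optimal strategy for $B$. Let $S_n$ be its cumulative log return after $n$ months, and let $j_n$ be the security it chooses next. For $0\le z\le s$, monotonicity and telescoping give

$$0<Ef(z+S_H)-V_H(z)=\sum_{n=0}^{H-1}E\big[(T_{j_n}V_{H-n-1}-T_AV_{H-n-1})(z+S_n)\big].$$

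Terms with $j_n\in A$ are nonpositive. For $j\in J$, define the continuous nondecreasing function

$$v_j(z)=\sum_{n=0}^{H-1}E\big[\mathbf 1\{j_n=j\}\,V_{H-n-1}(z+S_n)\big].$$

Since $T_A\ge T_i$ for $i\in A$, every map $i:J\to A$ satisfies

$$\sum_{j\in J}(T_jv_j-T_{i(j)}v_j)(z)>0\qquad(0\le z\le s).\tag{15}$$

*D.1. First Order.* Letting $t\to\pm\infty$ in (3) shows that condition (b) holds, with $\alpha=\kappa_A(-\infty)$ and $\beta=\kappa_A(\infty)-\delta$. Divide all log returns by $2R$, and apply the Lemma with margin $\delta/2R$ and the interval centered at zero. By (15), $s<2R(2L+4)$. This proves (4).

*D.2. Second and Third Order.* It suffices to treat concave $u$. Condition (3) now says nothing about $t>1$. We cover those powers with an artificial security that is useless to a risk averter.

Let $*\in A$ maximize $\kappa_i(1)$, and put $\xi=X_*-\kappa_A(1)$, so that $Ee^\xi=1$. If $\xi=0$, Jensen's inequality shows that holding $*$ throughout is at least as good as any strategy for $B$. Assume therefore that $\xi$ is nondegenerate.

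Jensen's inequality gives $T_Af(y)\le f(y+\kappa_A(1))$. The operator $T_A^h$ is monotone and commutes with translations. Hence

$$T_*V_h(y)\le V_{h+1}(y)=T_A^h(T_Af)(y)\le V_h(y+\kappa_A(1)),$$

that is,

$$EV_h(y+\xi)\le V_h(y)\qquad\text{for all }h\text{ and }y.\tag{16}$$

The indirect utility thus rejects this particular fair gamble at every date and wealth, even where it is not concave.

Run a random walk from zero with steps distributed as $\xi$, and let $\xi'$ be its position on first leaving $(-R,2R)$. Then $-2R<\xi'<3R$. By optional stopping, $Ee^{\xi'}=1$, and (16) holds with $\xi'$ in place of $\xi$. The first fact gives

$$P(\xi'\ge2R)\ge\frac{e^R-1}{e^{4R}-1}\ge\frac{e^{-3R}}4.$$

Define the artificial security by $X_\dagger=X_*+\xi'$, with independent summands. The second fact gives $T_\dagger v_j\le T_*v_j$. Consequently (15) holds for all maps into $A\cup\{\dagger\}$.

Let $t\ge1$ and $j\in J$. The variables $e^{X_j-\kappa_j(1)}$ and $e^{\xi'}$ both have mean one. The former lies in $[e^{-R},e^{2R}]$, and the latter lies outside the interior of that interval. The function $x^t$ is below its chord on the interval and above the extended chord outside it. Hence $Ee^{t\xi'}\ge Ee^{t(X_j-\kappa_j(1))}$, and

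$$\kappa_\dagger(t)\ge\kappa_*(1)+\kappa_j(t)-\kappa_j(1)\ge\kappa_j(t)+\delta.$$

Thus $A\cup\{\dagger\}$ satisfies (a) for all real $t$. It satisfies (b) with $i_-$ as before, $i_+=\dagger$, $\beta=R$, and probability $\min\{p,e^{-3R}/4\}$. All log returns lie in $[-2R,4R]$. Translating, dividing by $12R$, and applying the Lemma proves (4). ∎

## II. Examples with Discrete Distributions

### A. A Dominated Security Can Be Needed

Gollier [9] studies how future optional gambles alter present risk attitudes. In our setting this effect can overturn second- and third-order screening. Consider three securities, each with equally likely outcomes:

| Security | Gross return |
|---|---|
| Cash | 1 |
| Venture | 1/2 or 3 |
| Coin | 2/3 or 4/3 |

Cash dominates the coin at second order. Take $H=2$, $w=3/2$, and $u(x)=x-96(1-x)_+^2$.

Without the coin, the one-month values at wealth $3/4$, $3/2$, and $9/2$ are $-21/4$, $3/2$, and $63/8$. Starting with cash therefore yields $3/2$, and starting with the venture yields $21/16$. Starting with the coin, and then holding cash at wealth 1 or the venture at wealth 2, yields $9/4$. Since $u$ is a pointwise limit of members of $U_3$, some investor in $U_3$ is strictly harmed by deleting the coin.

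### B. The Bounds Are Nearly Sharp

THEOREM 2 (Lower Bound). *For every sufficiently large $H$ there are sets $A$ and $B=A\cup\{j\}$, depending on $H$, with $R=6$ and $p\ge H^{-4}$, that have the following properties. Condition (3) holds for all real $t$ with $\delta=[16\sqrt H(1+\log H)]^{-1}$, and for each $m$,*

$$s_H(A,B)\ge\frac{\sqrt H}{5\log H}.$$

The lower bound has order $\delta^{-1}/\log^2(1/\delta)$, while (4) has order $\delta^{-1}\log(1/\delta)$ for these sets. Since $\Delta=0$, the error term in (5) is also sharp up to logarithms as a bound over all choice sets. The random walk potential used below comes from Cover's [4] analysis of sequential prediction.

*Proof:* Put $b=\log H$, $q=H^{-2}$, and $\gamma=1/(8\sqrt H)$, so that $\delta(b+1)=\gamma/2$. Let $X_j$ equal $0$ with probability $qe^\gamma$ and $4$ otherwise. The set $A$ contains two kinds of securities.

(i) Take a finite subset of $[-1,1]$ that comes within $\sqrt\gamma$ of every point of that interval. For each $a$ in it, include a log return equal to $\pm1$ with probabilities $\frac q2e^{\pm(b-a)}$, and to $5$ otherwise.

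(ii) For $\sigma=\pm1$, include a log return equal to $\sigma$ with probability $qe^{\sigma b+1}$, and to $5$ otherwise.

We first verify (3). For $t\ge-1$, we have $\kappa_j(t)\le4$, while the security $\sigma=1$ has $\kappa(t)\ge\kappa(-1)\ge-\log(H^{-1}+e^{-5})\ge4.5$.

For $t\le-1$, write $t=-b+\tau$. The outcomes $\pm1$ contribute $q\cosh(\tau-a)$ to $Ee^{tX}$ in case (i), and $qe^{1+\sigma\tau}$ in case (ii). If $|\tau|\le1$, the nearest $a$ makes this contribution at most $qe^{\gamma/2}$. Otherwise, $\sigma=-\operatorname{sign}\tau$ makes it $qe^{1-|\tau|}$. Either is at most $e^{\delta t}qe^\gamma$. The outcome $5$ contributes at most $e^{5t}\le e^{\delta t}(1-qe^\gamma)e^{4t}$. Hence $K_i(t)\le K_j(t)+\delta t$ for some $i\in A$, as required.

Now take $u(w)=-w^{1-b}-w^{-1-b}$, which belongs to $U_3$, and write $C_h(y)=-V_A^h(e^y)$. Let $\psi_h(y)=E|y+Z_h|$, where $Z_h$ is a simple symmetric random walk. We claim that

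$$C_h(y)\ge q^h\exp\{-by+\psi_h(y)\}.\tag{17}$$

For $h=0$ this says $2\cosh y\ge e^{|y|}$. For the inductive step, discard the nonnegative contribution of the outcome $5$ and divide by $q^{h+1}e^{-by}$. A security of the first kind leaves at least

$$\tfrac12e^{-a+\psi_h(y+1)}+\tfrac12e^{a+\psi_h(y-1)}\ge e^{\psi_{h+1}(y)},$$

by the arithmetic-geometric mean inequality. One of the second kind leaves at least $e^{1+\psi_h(y+\sigma)}\ge e^{\psi_{h+1}(y)}$, because $\psi_h$ has Lipschitz constant one. This proves (17).

Since $\psi_H(s)\ge E|Z_H|\ge\sqrt H/2$, we have $C_H(s)\ge q^He^{-bs+\sqrt H/2}$. Holding $j$ throughout, from wealth one, has expected disutility at most

$$2(qe^\gamma+e^{4-4b})^H\le2q^He^{2\gamma H}=2q^He^{\sqrt H/4}.$$

Adequate compensation therefore requires $bs\ge\sqrt H/4-\log2\ge\sqrt H/5$. ∎

## III. Buy-and-Hold Optimal Sets

Suppose instead that the chosen security must be held for all $H$ months. Let $S_i$ now denote the sum of $H$ independent copies of $X_i$. Define

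$$\tilde s_H=\inf\{s:\ \max_{i\in A}Eu(e^{s+S_i})\ge Eu(e^{S_j})\ \text{ for all }u\in U_m\}.$$

This is the problem of [2] for compounded returns. Security $j$ is optimal if $\tilde s_H>0$ and dominated if $\tilde s_H<0$. Put

$$I_i(x)=\sup_{0\le t<\theta_m}[tx-K_i(t)],\qquad c_i(\varepsilon)=\sup_{t\le0}[K_i(t)+\varepsilon t-K_j(t)],$$

both with values in $[0,\infty]$. Here $\varepsilon$ is a compensation per month. The lower tail limits the weight of $i$ in a dominating mixture to $e^{-Hc_i(\varepsilon)}$. The next theorem asks whether such weights can cover the upper tail of $j$.

THEOREM 3 (Buy and Hold). *Under the assumptions of Section I.A, $\tilde s_H/H$ converges to the infimum $\varepsilon^*$ of the real numbers $\varepsilon$ such that*

$$\min_{i\in A}\,[I_i(x-\varepsilon)+c_i(\varepsilon)]\le I_j(x)\qquad\text{for all real }x.\tag{18}$$

*In particular, the limit is the same for orders two and three.*

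*Proof:* We use large deviations as Aubrun and Nechita [1] do for a single rival. Let $\chi(y)=\mathbf 1\{y\ge0\}$ if $m=1$, and $\chi(y)=\min\{1,e^y\}$ otherwise. For every $x$,

$$E\chi(S_i-Hx)\le e^{-HI_i(x)},\qquad H^{-1}\log E\chi(S_i-Hx)\to-I_i(x).\tag{19}$$

For $m=1$ these are the Chernoff bound and Cramér's theorem [6, Section 2.2]. For $m>1$, the inequality follows from $\chi(y)\le e^{ty}$ for $0\le t\le1$. The limit then follows from $E\chi(S_i-Hx)\ge e^{-H(x-x')}P(S_i\ge Hx')$, with $x'=\min\{x,K_i'(1)\}$.

We prove two implications, which together give the theorem. In each, absorb $\varepsilon$ into the returns in $A$, and write $c_i=c_i(0)$ and $n=|A|$.

*If compensation $\varepsilon H$ is adequate for infinitely many $H$, then (18) holds.* Fix $x$ with $I_j(x)<\infty$, and fix numbers $t_k<0$ for $k\in A$. Let $\tilde\chi=\chi$ if $m=1$. Otherwise let $\tilde\chi(y)=1-\exp(-e^y)$, which lies between $\chi/2$ and $\chi$. Consider

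$$u(e^y)=(n+1)\frac{\tilde\chi(y-Hx)}{E\tilde\chi(S_j-Hx)}-\sum_{k\in A}e^{t_ky-HK_j(t_k)}.$$

This is a member of $U_m$ or a pointwise limit of members, and it gives $j$ expected utility one. Some $i\in A$ does at least as well, so

$$(n+1)\frac{E\tilde\chi(S_i-Hx)}{E\tilde\chi(S_j-Hx)}\ge e^{H[K_i(t_i)-K_j(t_i)]}.$$

Along a subsequence with constant $i$, (19) gives $I_i(x)+K_i(t_i)-K_j(t_i)\le I_j(x)$. Choose the $t_k$ to approach the suprema defining the $c_k$. Since $A$ is finite, (18) follows.

*If (18) holds and $\eta>0$, then compensation $(\varepsilon+2\eta)H$ is adequate for all large $H$.* Let $\mu=EX_j$. Since $I_j(\mu)=0$, some $i_0$ has $c_{i_0}=0$. Give each $i\ne i_0$ the weight $\lambda_i=e^{-Hc_i}/n$, and give $i_0$ the remainder. Then $e^{-Hc_i}/n\le\lambda_i\le e^{-Hc_i}$ for all $i$.

Let $M$ be the corresponding mixture of the $S_i$. For $t\le0$ we have $Ee^{tM}\le ne^{HK_j(t)}$. Hence

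$$P(M\le Hx)\le ne^{-HI^-(x)},\qquad I^-(x)=\sup_{t\le0}[tx-K_j(t)].$$

Here $I^-$ is the Cramér rate of the lower tail of $S_j$. Where they are finite, $I^-$ is strictly decreasing up to $\mu$, and $I_j$ is strictly increasing from $\mu$. With (18) and (19), it follows that for each $x\in\mu+\eta\mathbb Z$ and all large $H$,

$$P(M\le H(x-\eta))\le P(S_j\le Hx)\quad\text{if }x\le\mu,$$

$$E\chi(M-Hx)\ge E\chi(S_j-H(x+\eta))\quad\text{if }x\ge\mu.$$

One threshold for $H$ serves all these $x$. Outside a bounded interval the inequalities are either trivial or, in the upper range with $m>1$, multiples of a single inequality.

Put $M'=M+2\eta H$. By monotonicity, $P(M'\le y)\le P(S_j\le y)$ for $y\le H(\mu+\eta)$, and $E\chi(M'-y)\ge E\chi(S_j-y)$ for $y\ge H(\mu+\eta)$. For $m=1$ this is first-order dominance. For $m>1$ it gives $E\min\{e^{M'},w\}\ge E\min\{e^{S_j},w\}$ for every $w>0$, which is second-order dominance. Each investor in $U_m$ therefore finds some component of the mixture at least as good as $j$. ∎

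Taking $x=EX_j$ in (18) shows that

$$\varepsilon^*\ge\min_{i\in A}\,\sup_{t<0}\,[\kappa_j(t)-\kappa_i(t)].$$

This is positive for any fixed choice set from Theorem 2. There, $j$ beats the security $\sigma=1$ at $t=2-b$, and it beats all the others as $t\to-\infty$. Deleting that same security thus requires bounded compensation when investors can switch, and compensation proportional to the horizon when they cannot.

## IV. Conclusions

With finitely supported returns that are independent over time, and with costless switching, the optimal set has a simple long-run counterpart. A security strictly preferred by some power utility investor in the class must be kept. The securities uniformly below the power envelope can be deleted together for a compensation that does not grow with the horizon. For risk averters, only powers below one need be checked, although their indirect utility need not be concave. Without switching, the relevant test is (18).

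Three matters remain open. The constant in (4) is far too large for numerical use. The upper and lower bounds differ by logarithmic factors. Finally, for a fixed choice set containing a borderline security with $d_j=0$, we have not determined how far the $O(\sqrt{H\log H})$ bound can be improved.

### REFERENCES

1. G. Aubrun and I. Nechita. "Stochastic Domination for Iterated Convolutions and Catalytic Majorization." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45 (2009), 611–25.
2. V. S. Bawa, J. N. Bodurtha Jr., M. R. Rao, and H. L. Suri. "On Determination of Stochastic Dominance Optimal Sets." *Journal of Finance* 40 (1985), 417–31.
3. Z. Chen, L. G. Epstein, and G. Zhang. "Approximate Optimality and the Risk/Reward Tradeoff in a Class of Bandit Problems." arXiv:2210.08077.
4. T. M. Cover. "Behavior of Sequential Predictors of Binary Sequences." *Transactions of the Fourth Prague Conference on Information Theory* (1965), 263–72.
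5. M. G. Crandall and P.-L. Lions. "Viscosity Solutions of Hamilton-Jacobi Equations." *Transactions of the American Mathematical Society* 277 (1983), 1–42.
6. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.
7. P. C. Fishburn. "Convex Stochastic Dominance with Continuous Distribution Functions." *Journal of Economic Theory* 7 (1974), 143–58.
8. T. Fritz. "The Asymptotic Comparison of Random Walks on Topological Abelian Groups." arXiv:2004.13655.
9. C. Gollier. "Repeated Optional Gambles and Risk Aversion." *Management Science* 42 (1996), 1524–30.
10. P. Guasoni, C. Kardaras, S. Robertson, and H. Xing. "Abstract, Classic, and Explicit Turnpikes." *Finance and Stochastics* 18 (2014), 75–114.
11. G. Huberman and S. Ross. "Portfolio Turnpike Theorems, Risk Aversion, and Regularly Varying Utility Functions." *Econometrica* 51 (1983), 1345–61.
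12. H. Levy and J. Paroush. "Multi-Period Stochastic Dominance." *Management Science* 21 (1974), 428–35.
13. X. Mu, L. Pomatto, P. Strack, and O. Tamuz. "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again." *Econometrica* 89 (2021), 475–506.
14. ———. "Monotone Additive Statistics." *Econometrica* 92 (2024), 995–1031.
15. H. Pham. "Long Time Asymptotics for Optimal Investment." arXiv:1408.6455.
16. L. Pomatto, P. Strack, and O. Tamuz. "Stochastic Dominance under Independent Noise." *Journal of Political Economy* 128 (2020), 1877–1900.
17. M. Rabin. "Risk Aversion and Expected-Utility Theory: A Calibration Theorem." *Econometrica* 68 (2000), 1281–92.
18. P. A. Samuelson. "Risk and Uncertainty: A Fallacy of Large Numbers." *Scientia* 98 (1963), 108–13.
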